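# Cutting After Surprises: A Near-Optimal Cut Law for Every Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis–Hastings samplers for the power distribution of a language model cut the current trace at a random position and regenerate the rest. Uniform and entropy-based rules have been proposed for choosing this position, but it was not known how far any rule is from the best one. We introduce *Surprise-Cut*, which cuts immediately *after* tokens that the proposal was unlikely to produce. On every language model it competes with every cut law, including laws designed with complete knowledge of the target. Its transition probabilities are smaller by at most a factor $S$, a weighted count of the surprises in the trace. From a warm start, its mixing time is larger by a factor linear in the model's Rényi entropy, up to logarithms, with no dependence on length or vocabulary size. We show that no rule reading only the current trace can improve the factor $S$, even in its leading constant, whereas cutting at entropy jumps can lose a factor exponential in $S$. Finally, when each prefix has bounded influence on its continuation, we determine the best relaxation time of any cut law up to polynomial factors. It is the exponential of the order-$1/2$ Rényi divergence between target and proposal.

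## 1 Introduction

Karan and Du [KD26] showed that a base language model $p$ reasons much better when its outputs are drawn approximately from the *power distribution* $\Pi(x)\propto p(x)^\alpha$. Their sampler is a Metropolis–Hastings (MH) chain that keeps a random prefix of the current trace and proposes a new suffix.

Zhou, Mehrotra, and Liu [ZML26] treated the distribution of the cut position, the *cut law*, as a design parameter. Their Entropy-Cut law favors positions where the next-token entropy jumps, and they suggest that richer signals, such as a verifier, might give better laws. In principle a cut law can use anything, including the whole target distribution. This leads to our question:

<p align="center"><i>How close can a cut law that reads only the current trace come to the best cut law for the model?</i></p>

**Prior Work.** The closest result is Theorem 4.1 of [ZML26]. It concerns symmetric trees with $k$ decisions per trace, in which target and proposal are both nearly uniform. There Entropy-Cut mixes in $O(k)$ steps, while uniform cuts can need a number of steps proportional to the length $T$. That proof uses only the cut at the first decision, so it does not say what later cuts contribute or how either law compares with the best one. Anaya Gonzalez et al. [AVP+25] and Guo et al. [GGMY26] compare several cut laws experimentally. We know of no earlier guarantee for a cut law against all others, beyond the factor $T$ that is immediate for uniform cuts.

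**Our Approach.** A cut can revise more than the token that follows it. The proposal may retrace the current trace for a while and leave it later. We therefore study the *reach* of a position, the probability that the proposal draws a fresh token there with the preceding tokens unchanged. Retracing passes easily through predictable tokens and tends to fail at surprising ones. Placing new cut mass directly after each surprise replaces exactly what was lost, and gives every position the same reach.

**Our Contributions.**

- We define Surprise-Cut (Section 3). It has no tuning parameter and needs no extra model evaluations.
- We prove that it competes with every cut law on every model (Theorem 4.1). The loss depends on the number of surprises, or on the model's entropy, and not on $T$. A variant has a similar guarantee per generated token (Theorem 4.2).
- We prove a matching lower bound for all rules that read only the current trace (Theorem 4.3). Entropy-Cut can be exponentially further from the optimum (Proposition 4.4).
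- We identify the optimum for models with bounded influence (Theorem 4.5). It can be exponentially smaller than the relaxation time of restarting from scratch, so later cuts do matter.

**Organization.** Section 2 fixes notation, Section 3 constructs the law, and Section 4 states the results. Appendix A discusses further related work, and Appendix B contains the proofs.

## 2 Preliminaries on Power Sampling and Cut Laws

**Notation.** A trace is a sequence $x=x_{1:T}$ over a finite vocabulary, and $\Omega$ is the set of traces with $p(x)>0$. We identify a prefix with the set of traces extending it. The longest common prefix of $x$ and $y$ is $x\wedge y$. Logarithms are natural.

**Target and Proposal.** Fix $\alpha>1$. The target and the low-temperature proposal are

$$
\Pi(x)=\frac{p(x)^\alpha}{Z},\qquad q(a\mid v)=\frac{p(a\mid v)^\alpha}{z(v)},
$$

where $Z\le1$ and $z(v)\le 1$ are normalizing constants. We write $q_t(x)=q(x_t\mid x_{<t})$ and

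$$
w(x)=\frac{\Pi(x)}{q(x)}=\frac1Z\prod_{t=1}^T z(x_{<t})\le \frac1Z .
$$

The Rényi entropy of the model is $H_\alpha=\frac{1}{\alpha-1}\log\frac1Z$. It is at most the Shannon entropy of $p$, which is the expected sum of the next-token entropies along a trace.

**Cut Samplers.** A *cut law* assigns to each trace $x$ nonnegative numbers $\lambda(1;x),\dots,\lambda(T;x)$ with sum at most one. With probability $\lambda(m;x)$, the sampler keeps $x_{<m}$ and completes it from $q$. Any leftover probability is an idle step. Let $Q_\lambda(x,y)$ be the probability of proposing $y\ne x$. The rule of [ZML26] accepts with probability

$$
\min\left\{1,\ \frac{w(y)\,\lambda(m;y)}{w(x)\,\lambda(m;x)}\right\}, \tag{1}
$$

and we call the resulting kernel $P_\lambda$.

We allow competitors more freedom. A *cut sampler* is any $\Pi$-reversible kernel $P$ with $P(x,y)\le Q_\lambda(x,y)$ for all $y\neq x$, for some cut law $\lambda$. This covers (1), as well as the MH rule that sums over cuts [AVP+25]. The law may depend on the entire model.

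The *restart* sampler always cuts at position 1. It satisfies

$$
P(x,y)\ge q(y)\min\{1,w(y)/w(x)\}\ge \Pi(y)/\max w . \tag{2}
$$

**Measures of Convergence.** The Dirichlet form and the relaxation time are

$$
\mathcal E_P(f)=\tfrac12\sum_{x,y}\Pi(x)P(x,y)\bigl(f(x)-f(y)\bigr)^2,\qquad t_{\rm rel}(P)=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\Pi f}{\mathcal E_P(f)} .
$$

A distribution $\mu$ is *$M$-warm* if $\mu\le M\Pi$. Let $\tau_P(M,\varepsilon)$ be the least $n\ge1$ such that $d_{\rm TV}(\mu P^n,\Pi)\le\varepsilon$ for all $M$-warm $\mu$. For a given model, our benchmarks are

$$
t_{\rm opt}=\inf_P t_{\rm rel}(P),\qquad \tau_{\rm opt}(\delta)=\min_P\tau_P(2,\delta),
$$

where $P$ ranges over all cut samplers. In particular, $\tau_{\rm opt}(\delta)$ is at most the worst-case $\delta$-mixing time of any cut sampler.

## 3 Surprise-Cut Metropolis–Hastings

Entropy shows where the base model hesitates. The power distribution can also disagree with the base model at positions where the model is confident.

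**Example 3.1 (A Confident Token That Needs Revising).** The first token is 0 with a small probability $\rho$, and then the rest of the trace is forced. Otherwise it is 1, followed by $k$ fair bits and then forced tokens. Choose $\rho$ so that $\rho^\alpha=(1-\rho)^\alpha2^{-(\alpha-1)k}$. Each first token then has mass $1/2$ under $\Pi$. Thus the first token is the most important one to revisit, although its entropy is exponentially small in $k$.

Models of this kind are used in [KD26] and [ZML26, Appendix B.3] to separate power sampling from low-temperature sampling. Since the position that needs revising may look unremarkable, we try to serve all positions equally.

**Definition 1 (Reach).** The *reach* of position $m$ under a cut law $\lambda$ is

$$
\Lambda_m(x)=\sum_{j=1}^m\lambda(j;x)\prod_{t=j}^{m-1}q_t(x).
$$

This is the probability that the cut falls at or before $m$ and the proposal agrees with $x$ before $m$. It satisfies

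$$
\Lambda_1(x)=\lambda(1;x),\qquad \Lambda_{m+1}(x)=q_m(x)\Lambda_m(x)+\lambda(m+1;x). \tag{3}
$$

Requiring the reach to be constant in (3) gives our law.

**Definition 2 (Surprise-Cut Distribution).** The *surprise count* of a trace is

$$
S(x)=1+\sum_{t=1}^{T-1}\bigl(1-q_t(x)\bigr),
$$

and $S_{\max}=\max_x S(x)$. The *Surprise-Cut* law is

$$
\lambda^\star(1;x)=\frac1{S(x)},\qquad \lambda^\star(m+1;x)=\frac{1-q_m(x)}{S(x)}\quad(1\le m<T).
$$

Forced tokens contribute nothing to $S$, so a trace with $k$ decisions has $S\le k+1$. Nearly forced tokens contribute little, so $S$ remains meaningful when every token has positive probability.

**Lemma 3.2 (Equal Reach).** *Surprise-Cut has $\Lambda_m(x)=1/S(x)$ for all $m$. Every cut law satisfies*

$$
\sum_{m=1}^{T-1}\bigl(1-q_m(x)\bigr)\Lambda_m(x)+\Lambda_T(x)=\sum_{m=1}^T\lambda(m;x)\le1 . \tag{4}
$$

*Any law that differs from $\lambda^\star$ at $x$ has $\min_m\Lambda_m(x)<1/S(x)$.*

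**Surprise-Cut MH and Its Running Time.** We write $P_\star=P_{\lambda^\star}$. One step from $x$ is as follows.

1. Draw $m\sim\lambda^\star(\cdot\,;x)$.
2. Complete $x_{<m}$ from $q$ to obtain $y$.
3. Move to $y$ with probability $\min\bigl\{1,\frac{w(y)S(x)}{w(x)S(y)}\bigr\}$.

The numbers $q_t$ are already needed for the MH ratio, so the law costs no additional forward passes. It can be substituted directly into the stagewise meta-algorithm of [ZML26].

## 4 Theoretical Results on Mixing Time

### 4.1 Surprise-Cut Competes with Every Cut Law

Our main theorem makes no assumption about the model.

**Theorem 4.1 (Universality).** *For every language model, the following hold.*

1. *For every cut sampler $P$ and all $x\ne y$,*
$$
P_\star(x,y)\ \ge\ \frac{P(x,y)}{\max\{S(x),S(y)\}} .
$$
*Consequently, $t_{\rm rel}(P_\star)\le S_{\max}\,t_{\rm opt}$.*

2. *Let $M\ge1$, $\varepsilon\in(0,1)$, and $\delta=\varepsilon^2/(4M)$. Then*
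$$
\tau_{P_\star}(M,\varepsilon)\le\Bigl\lceil R\,\log\frac{M}{\varepsilon^2}\cdot\tau_{\rm opt}(\delta)\Bigr\rceil,\qquad\text{where}\quad R=1+2\alpha H_\alpha+\frac{2\alpha}{\alpha-1}\log\frac1\delta .
$$

On the trees of [ZML26], $S_{\max}\le k+1$ and $\max w=O(1)$. Item 1 and (2) therefore give relaxation time $O(k)$, the same order as their bound. The proof of Item 1 applies to any target and any autoregressive proposal with the same support, so it also covers constrained and reward-tilted generation.

In a model with full support, nonsensical traces can make $S_{\max}$ close to $T$. Item 2 shows that such traces do no harm from a warm start. **For fixed $\alpha$, $M$, and $\varepsilon$, Surprise-Cut needs only $O(1+H_\alpha)$ times the mixing time of the best cut law, whatever side information that law uses.** Taking $M=1/\Pi(x)\le p(x)^{-\alpha}$ covers a start at any fixed trace $x$.

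Late cuts are cheaper than early ones, so it is also natural to count tokens. A cut at $m$ regenerates $r_m=T-m+1$ tokens. Put $\Gamma=\sum_{j=1}^T1/j$ and define

$$
\lambda^\circ(1;x)=\frac1{\Gamma r_1},\qquad\lambda^\circ(m+1;x)=\frac1\Gamma\Bigl(\frac1{r_{m+1}}-\frac{q_m(x)}{r_m}\Bigr).
$$

This law makes the reach inversely proportional to the cost.

**Theorem 4.2 (Universality per Token).** *Let $P$ be a cut sampler that, from every trace, regenerates at most $C$ tokens per step in expectation. Let $C^\circ$ be the mean number of tokens per step regenerated by $P_{\lambda^\circ}$ at stationarity. Then*

$$
C^\circ\, t_{\rm rel}(P_{\lambda^\circ})\le(1+\alpha H_\alpha+\log T)\cdot C\,t_{\rm rel}(P).
$$

### 4.2 The Loss Is Unavoidable

**Definition 3 (Local Rule).** A rule for choosing cut laws is *local* if $\lambda(\cdot\,;x)$ is a function only of $x$ and the next-token distributions $p(\cdot\mid x_{<t})$, $1\le t\le T$.

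Uniform-Cut, Entropy-Cut, restart, and Surprise-Cut are all local.

**Theorem 4.3 (Matching Lower Bound).** *Fix $\alpha>1$. For each $k$, let $N=4^k$. There is a finite family of models, each with $S_{\max}\le k/2+2$ and $H_\alpha=O_\alpha(k)$, for which the following hold as $k\to\infty$.*

1. *On each model, some cut sampler $P$ has $t_{\rm rel}(P)\le(1+o(1))N$ and $\tau_P(M,\varepsilon)=O(N\log(2M/\varepsilon))$.*
2. *For every local rule, there is a model on which every cut sampler $P$ using that rule has*
$$
t_{\rm rel}(P)\ge(1-o(1))\frac{kN}2\qquad\text{and}\qquad\tau_P(2,\tfrac14)\ge(1-o(1))\frac{kN}4 .
$$
3. *Suppose a randomized algorithm queries next-token distributions and, on every model in the family, outputs a trace whose law is within total variation $1/4$ of $\Pi$. In the worst case, it queries at least $(1-o(1))kN/4$ distinct prefixes of length $T-1$.*

**Thus the factor $S_{\max}$ in Theorem 4.1 is optimal among local rules, including its leading constant.** The linear dependence on $H_\alpha$ is also necessary. An MH step visits at most one new prefix of length $T-1$. So by Item 3, even adaptive samplers and samplers outside the MH framework lose a factor of order $k$ in complete rollouts.

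The laws of [ZML26] and [KD26] can lose much more. Let $h_t$ be the entropy of $p(\cdot\mid x_{<t})$, with $h_0=0$. Entropy-Cut takes $\lambda(m;x)\propto\max\{0,h_m-h_{m-1}\}^\beta$.

**Proposition 4.4 (Entropy-Cut and Uniform-Cut).** *Fix $\alpha>1$ and $\beta>0$. The model of Example 3.1, with any length $T\ge k+1$, has $S_{\max}\le k/2+2$. On it, Entropy-Cut has relaxation time at least $2^{\beta(1-1/\alpha)k-O(\log k)}\,t_{\rm opt}$, and Uniform-Cut has relaxation time at least $T\,t_{\rm opt}$.*

Entropy can still be a useful signal on particular models, and it need not be discarded. Under (1), off-diagonal transition probabilities are monotone and homogeneous in the cut law. Hence the law $\frac12(\lambda+\lambda^\star)$ retains at least half of each off-diagonal entry of both $P_\lambda$ and $P_\star$.

### 4.3 How Fast Is the Best Cut Law?

We next compute the benchmark $t_{\rm opt}$. As in [ZML26], we assume that subtrees at the same depth look alike. We do not assume that the proposal is close to the target.

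**Condition 1 (Bounded Influence).** The support is a product $\Omega=A_1\times\dots\times A_T$, and $k\ge1$ of the sets $A_t$ have more than one element. For all prefixes $u,v$ of the same length $t$ and every continuation $s$,

$$
\sum_{j=1}^{T-t}\ \max_{a\in A_{t+j}}\Bigl|\log\frac{p(a\mid us_{<j})}{p(a\mid vs_{<j})}\Bigr|\le\eta .
$$

For example, a Markov model of order $r$ whose conditional probabilities are all at least $c$ satisfies this with $\eta=r\log(1/c)$, at every length. Recall the Rényi divergences

$$
D_{1/2}=-2\log\sum_x\sqrt{\Pi(x)q(x)}\ \le\ D_1=\mathrm{KL}(\Pi\,\|\,q)\ \le\ D_\infty=\log\max w .
$$

**Theorem 4.5 (The Optimal Relaxation Time).** *Under Condition 1,*

$$
e^{-8\alpha\eta}\,e^{D_{1/2}}\ \le\ t_{\rm opt}\ \le\ t_{\rm rel}(P_\star)\ \le\ 8e^{20\alpha\eta}k^5\,e^{D_{1/2}} .
$$

For comparison, the restart sampler has relaxation time exactly $e^{D_\infty}$ [Liu96a]. Importance sampling from $q$ needs about $e^{D_1}$ samples when $\log w$ is concentrated under $\Pi$ [CD18]. **Cutting lowers the exponent to $D_{1/2}$, and no cut law lowers it further.**

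**Example 4.6.** Let $\alpha=4$ and take $n$ independent two-token blocks. The first token of a block is a fair bit. The second has distribution $(0.5,0.5)$ after a 0 and $(0.9,0.1)$ after a 1. Condition 1 holds with $\eta=\log5$. The first token is fair under $q$, and equals 1 with probability $0.6562/0.7812\approx0.84$ under $\Pi$. The second token has the same conditional law under both. Therefore

$$
D_{1/2}\approx0.143\,n,\qquad D_1\approx0.253\,n,\qquad D_\infty\approx0.519\,n .
$$

Surprise-Cut relaxes exponentially faster than restart here. Nevertheless, every cut sampler has exponential relaxation time, even on this simple model.

## 5 Conclusion, Limitations, and Future Work

Cutting after surprises equalizes the reach of all positions. This makes one explicit law competitive with every cut law on every model, with the smallest worst-case loss available to a local rule. Under bounded influence, it attains the optimal exponent $D_{1/2}$.

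Our results concern convergence to $\Pi$. We ran no experiments and make no claim about benchmark accuracy. On a particular model another law may be faster, by up to the stated factors. The comparisons keep the proposal model fixed and assume reversibility, and the vocabulary in Theorem 4.3 grows with $k$. Theorem 4.5 concerns a chain at a fixed length, so it does not prevent a stagewise sampler from benefiting from a good initialization. Finding the best cut law for such initializations is a natural next question, as is the exact polynomial factor in Theorem 4.5.

## Appendix A: Additional Related Work

**Suffix Resampling.** Suffix proposals also appear in machine translation [Far+24] and rare-event analysis [DGR+26]. Prefetching [JTD26] speeds up their execution without changing the kernel. Talwar et al. [TNM26] observe that power samplers fail to converge at practical budgets. For backtracking and particle methods, there are guarantees in terms of the accuracy of an approximate value function [Roh+25, Gol+26]. Recent analyses of MH with independent proposals include [Bro26, KYR26].

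**Comparison of Markov Chains.** Entrywise comparison of kernels is due to Peskun [Pes73]. Zanella [Zan20] uses it, up to a multiplicative factor, to design informed proposals, and Gagnon and Maire [GM20] compare kernels on a set of high probability. Our passage from such a comparison to mixing times uses the weak Poincaré method [RW01, ALPW22]. The upper bound in Theorem 4.5 is a flow argument in the style of [Sin92].

**Surprise in Gibbs Sampling.** The probability of a coordinate's current value is used in Metropolized and tempered Gibbs samplers [Liu96b, ZR19], where it affects the update of that same coordinate. In our setting, the recursion (3) assigns the weight to the *following* position.

## Appendix B: Proofs

### B.1 Reach and Stationary Flows

**Proof of Lemma 3.2.** Substituting $\lambda^\star$ into (3) gives $\Lambda_m=1/S$ by induction. Summing $\lambda(m+1;x)=\Lambda_{m+1}-q_m\Lambda_m$ over $m<T$ and adding $\lambda(1;x)=\Lambda_1$ gives (4).

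Now suppose $\Lambda_m\ge1/S$ for all $m$. The coefficients on the left of (4) sum to $S$. Hence $\Lambda_T=1/S$, and $\Lambda_m=1/S$ whenever $q_m<1$. If $q_m=1$ and $m<T$, then $\Lambda_m\le\Lambda_{m+1}$ by (3). Backward induction gives $\Lambda_m=1/S$ for all $m$, and (3) then forces $\lambda=\lambda^\star$ at $x$. ∎

For $x\neq y$, define

$$
G(x,y)=\frac{q(x)q(y)}{q(x\wedge y)}\min\{w(x),w(y)\},\qquad\mathcal E_G(f)=\tfrac12\sum_{x\ne y}G(x,y)\bigl(f(x)-f(y)\bigr)^2 .
$$

Call a cut law *factorized* if $\lambda(m;x)=c(x_{<m})/\sigma(x)$ for some functions $c\ge0$ and $\sigma>0$. The laws $\lambda^\star$ and $\lambda^\circ$ are factorized, as is every law that does not depend on $x$.

**Lemma B.1 (Stationary Flows).** *Let $P$ be a cut sampler with law $\lambda$, and let $x,y$ first differ at position $m$. Then*

$$
\Pi(x)P(x,y)\le\frac{q(x)q(y)}{q(x\wedge y)}\min\{\Lambda_m(x)w(x),\,\Lambda_m(y)w(y)\}\le G(x,y). \tag{5}
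$$

*If $\lambda$ is factorized, then $P_\lambda$ attains the first inequality and has nonnegative spectrum.*

**Proof.** Only cuts $j\le m$ can propose $y$, so

$$
Q_\lambda(x,y)=\sum_{j\le m}\lambda(j;x)\frac{q(y)}{q(x_{<j})}=\Lambda_m(x)\frac{q(y)}{q(x\wedge y)} . \tag{6}
$$

By reversibility, $\Pi(x)P(x,y)$ is at most both $\Pi(x)Q_\lambda(x,y)$ and $\Pi(y)Q_\lambda(y,x)$. Together with $\Lambda_m\le1$, this gives (5).

Suppose $\lambda$ is factorized, and let $x,y$ be any two traces extending a prefix $v$ of length less than $T$. Under (1), the accepted flow from $x$ to $y$ through the cut that keeps $v$ is

$$
\frac{c(v)}{q(v)}\,q(x)q(y)\min\Bigl\{\frac{w(x)}{\sigma(x)},\frac{w(y)}{\sigma(y)}\Bigr\}. \tag{7}
$$

If $x,y$ first differ at $m$, then

$$
\sum_{j\le m}c(x_{<j})\frac{q(x\wedge y)}{q(x_{<j})}=\sigma(x)\Lambda_m(x)=\sigma(y)\Lambda_m(y).
$$

Summing (7) over the common prefixes therefore gives equality in the first part of (5).

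For fixed $v$, (7) defines a positive semidefinite matrix, because $\min\{a,b\}=\int_0^\infty\mathbf 1\{a>u\}\mathbf 1\{b>u\}\,du$. The matrix $\Pi(x)P_\lambda(x,y)$ is the sum of these matrices and a nonnegative diagonal matrix from rejections and idle steps. So it is positive semidefinite as well. ∎

**Lemma B.2 (Surprise and Entropy).** *We have $\mathbb E_\Pi S\le1+\alpha H_\alpha$. With $R$ as in Theorem 4.1, $\Pi(S>R)\le Z\delta^2$.*

**Proof.** Since $z\le1$, we have $1-q_t\le-\log q_t\le-\alpha\log p(x_t\mid x_{<t})$. Thus $S(x)\le1+\alpha\log(1/p(x))$. Also $\mathbb E_\Pi\,p^{1-\alpha}=1/Z$. Jensen's inequality gives $\mathbb E_\Pi\log(1/p)\le H_\alpha$, which proves the first claim. If $S(x)>R$, then $p(x)^{1-\alpha}>(Z\delta)^{-2}$. Markov's inequality gives the second claim. ∎

### B.2 Proof of Theorem 4.1

We first compare the kernels. We then derive a variance inequality from the best competitor, and finally iterate it.

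**Step A (Comparing Kernels).** By Lemmas 3.2 and B.1, for $x\ne y$,

$$
\Pi(x)P_\star(x,y)=\frac{q(x)q(y)}{q(x\wedge y)}\min\Bigl\{\frac{w(x)}{S(x)},\frac{w(y)}{S(y)}\Bigr\}\ge\frac{G(x,y)}{\max\{S(x),S(y)\}} . \tag{8}
$$

Combining (8) with (5) proves Item 1.

**Step B (A Weak Poincaré Inequality).** Let $n=\tau_{\rm opt}(\delta)$, attained by a cut sampler $P$. By (2) and $\max w\le1/Z$, the restart sampler is within total variation $(1-Z)^j$ of $\Pi$ after $j$ steps. Hence

$$
n\le\lceil Z^{-1}\log(1/\delta)\rceil\le\frac1{Z\delta},
$$

and Lemma B.2 gives $n\,\Pi(S>R)\le\delta$.

Let $f:\Omega\to[0,1]$ and $g=f-\mathbb E_\Pi f$. Inner products and norms below are with respect to $\Pi$. The distribution $(1+g)\Pi$ is 2-warm. By reversibility, its density after $n$ steps of $P$ is $1+P^ng$, so $\|P^ng\|_1\le2\delta$. Every eigenvalue $\theta\in[-1,1]$ of $P$ satisfies $1-\theta^n\le n(1-\theta)$. Since $|g|\le 1$,

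$$
\operatorname{Var}_\Pi f=\langle g,(I-P^n)g\rangle+\langle g,P^ng\rangle\le n\,\mathcal E_P(f)+2\delta .
$$

By Item 1, the pairs with $S(x),S(y)\le R$ contribute at most $R\,\mathcal E_{P_\star}(f)$ to $\mathcal E_P(f)$. By stationarity, the other pairs contribute at most $\Pi(S>R)$. Therefore

$$
\operatorname{Var}_\Pi f\le nR\,\mathcal E_{P_\star}(f)+3\delta\qquad\text{for all }f:\Omega\to[0,1]. \tag{9}
$$

**Step C (From Variance to Mixing Time).** Put $f_j=P_\star^jf$, which takes values in $[0,1]$, and $V_j=\operatorname{Var}_\Pi f_j$. The spectrum of $P_\star$ lies in $[0,1]$, where $\theta^2\le\theta$. Using (9),

$$
V_{j+1}\le V_j-\mathcal E_{P_\star}(f_j)\le V_j-\frac{V_j-3\delta}{nR} .
$$

Since $V_0\le1/4$ and $nR\ge1$, we obtain $V_j\le3\delta+\frac14e^{-j/(nR)}$. This is at most $4\delta$ once $j\ge nR\log(M/\varepsilon^2)$. For such $j$ and any $M$-warm $\mu$, Cauchy–Schwarz gives

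$$
|\mathbb E_\mu f_j-\mathbb E_\Pi f|\le\sqrt{MV_j}\le\varepsilon .
$$

Taking the supremum over $f$ proves Item 2. ∎

### B.3 Proof of Theorem 4.2

The numbers $\lambda^\circ(m;x)$ are nonnegative, and (3) gives them reach $1/(\Gamma r_m)$. By the identity in (4), their sum is at most $\sum_m1/(\Gamma r_m)=1$. So $\lambda^\circ$ is a cut law. By Lemma B.1, its stationary flow between traces that first differ at $m$ is $G(x,y)/(\Gamma r_m)$.

For the competitor, $r_j\ge r_m$ whenever $j\le m$. Hence $\Lambda_m(x)\le\sum_{j\le m}\lambda(j;x)\le C/r_m$ at every trace. By (5), its flow is at most $C\,G(x,y)/r_m$. Thus

$$
t_{\rm rel}(P_{\lambda^\circ})\le\Gamma\, C\,t_{\rm rel}(P).
$$

Finally, the expected cost of a step of $P_{\lambda^\circ}$ from $x$ is

$$
\sum_mr_m\lambda^\circ(m;x)=\frac1\Gamma\Bigl[1+\sum_{m<T}\Bigl(1-q_m(x)+\frac{q_m(x)}{r_m}\Bigr)\Bigr]\le\frac{S(x)+\log T}\Gamma .
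$$

Lemma B.2 gives $C^\circ\le(1+\alpha H_\alpha+\log T)/\Gamma$. Multiplying the two bounds completes the proof. ∎

### B.4 Proof of Theorem 4.3

We place about half of the target mass on one path, and hide the other half behind one of its $k$ side branches.

**Step A (Construction).** Let $T=k+2$ and $\theta=N^{-2}$. The first $k$ tokens are fair bits until a 0 appears, after which the remaining ones are forced to be 0. Token $k+1$ is forced after $1^k$ and is otherwise uniform on $N$ values.

Call a prefix of length $k+1$ a *cell*. There is one cell $X$ extending $1^k$, with $p(X)=q(X)=2^{-k}$. For each $j\le k$, there are $N$ *side cells* whose first 0 is at position $j$, each with probability $2^{-j}/N$ under both $p$ and $q$. The family has one model for each side cell $Y$. Let $m$ be the position of the first 0 of $Y$, and let $J$ be the union of the other side cells.

The last token sets the weights. By interpolating between a point mass and a uniform distribution, we can give a cell $c$ any value $z(c)\in(0,1]$. Put $\kappa=(2^kN)^{-\alpha}$, so that $p(c)^\alpha\ge\kappa$ for every cell. Choose the last-token distributions so that

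$$
p(c)^\alpha z(c)=\begin{cases}\kappa,&c\in\{X,Y\},\\ \kappa\,\theta\,q(c),&\text{otherwise.}\end{cases}
$$

We use one vocabulary for the whole family. The distribution at $c$ depends only on $c$ and on whether $c=Y$.

The weight $w$ is constant on each cell. It is proportional to $2^k$ on $X$, to $2^mN$ on $Y$, and to $\theta$ on $J$. Moreover,

$$
\frac1{2+\theta}\le\Pi(X)=\Pi(Y)\le\frac12,\qquad\Pi(J)\le\theta\,\Pi(X).
$$

Definition 2 gives $S_{\max}\le k/2+2$. Since $Z\ge\kappa$, we have $H_\alpha\le\frac{\alpha}{\alpha-1}k\log8$.

**Step B (A Law That Knows $m$).** Let $K_j$ be the kernel (1) that always cuts at $j$. Let $U$ be the set of traces extending $1^{m-1}$, which contains $X$ and $Y$. On $U$, the kernel $K_m$ is the restart sampler for the target $\Pi(\cdot\mid U)$ and proposal $q(\cdot\mid U)$. Their density ratio is largest on $Y$, where it is at most $\frac{1/2}{1/(2N)}=N$.

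Given $f$, put $\bar f=\mathbb E_\Pi[f\mid U]$. Applying (2) on $U$ gives

$$
A:=\sum_{x\in U}\Pi(x)\bigl(f(x)-\bar f\bigr)^2\le N\,\mathcal E_{K_m}(f).
$$

Every $x\notin U$ lies in $J$, so $K_1(x,y)=q(y)=2^{-k}\,\Pi(y\mid X)$ for $y\in X$. Sum the inequality

$$
(f(x)-\bar f)^2\le2(f(x)-f(y))^2+2(f(y)-\bar f)^2
$$

against $\Pi(x)\Pi(y\mid X)$, over $x\notin U$ and $y\in X$. This yields

$$
\sum_{x\notin U}\Pi(x)\bigl(f(x)-\bar f\bigr)^2\le2^{k+1}\mathcal E_{K_1}(f)+2\theta A .
$$

Consequently,

$$
\operatorname{Var}_\Pi f\le(1+2\theta)N\,\mathcal E_{K_m}(f)+2^{k+1}\mathcal E_{K_1}(f).
$$

Cut at $m$ or at 1 with probabilities proportional to these two coefficients. The resulting kernel has $t_{\rm rel}\le(1+2\theta)N+2^{k+1}=(1+o(1))N$. Its spectrum is nonnegative by Lemma B.1. So after $n$ steps from an $M$-warm start, its distance to $\Pi$ is at most $\sqrt M e^{-n/t_{\rm rel}}$. This proves Item 1. A warm start is available without knowing $Y$, since $q(\cdot\mid X)=\Pi(\cdot\mid X)$ is 3-warm.

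**Step C (Local Rules).** At a trace $x\in X$, a local rule sees the same data in every model of the family. It therefore has the same reach at $x$ in all of them. By (4), $\sum_{j\le k}\Lambda_j(x)\le2$. Hence some $m\le k$ has $\mathbb E_\Pi[\Lambda_m\mid X]\le2/k$.

Choose a model in which the first 0 of $Y$ is at this position $m$. By (6), the stationary flow into $Y$ is

$$
\mathcal E_P(\mathbf 1_Y)=\sum_{x\notin Y}\Pi(x)P(x,Y)\le\Pi(X)\cdot\frac2k\cdot\frac1{2N}+\Pi(J)\le\Pi(Y)\Bigl(\frac1{kN}+\theta\Bigr).
$$

Since $\operatorname{Var}_\Pi\mathbf 1_Y\ge\Pi(Y)/2$ and $\theta kN\to0$, we get $t_{\rm rel}(P)\ge(1-o(1))kN/2$.

Next, start from $\Pi(\cdot\mid Y^c)$. This distribution is 2-warm and stays 2-warm under $P$. So the chain enters $Y$ within $n$ steps with probability at most $n(\frac1{kN}+\theta)$. Total variation at most $1/4$ requires this probability to be at least $\Pi(Y)-\frac14=\frac14-o(1)$. This proves Item 2.

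**Step D (Arbitrary Algorithms).** Suppose an algorithm always queries at most $n$ cells. Run it on the auxiliary model in which every side cell has its non-$Y$ distribution, stopping it if it tries to query more than $n$ cells. With the same randomness, its run on the model indexed by $Y$ is identical until it queries $Y$.

For a uniformly random side cell $Y$, the auxiliary run queries $Y$ or outputs a trace in $Y$ with probability at most $(n+1)/(kN)$. So on some model, the algorithm outputs a trace in $Y$ with at most this probability. Accuracy $1/4$ requires probability at least $\frac14-o(1)$, which proves Item 3. ∎

### B.5 Proof of Proposition 4.4

The first token contributes at most 1 to $S$, and each fair bit at most $1/2$. Hence $S_{\max}\le k/2+2$.

Let $\xi<1/2$ be the probability under $q$ that the first token is 0. The weight $w$ is constant on each of the two branches, so $\max w=1/(2\xi)$. By (2), $t_{\rm opt}\le1/(2\xi)$.

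Suppose a cut sampler $P$ has $\lambda(1;x)\le\ell$ whenever $x_1=1$. The function $f=\mathbf 1\{x_1=0\}$ has variance $1/4$ and $\mathcal E_P(f)\le\ell\xi/2$. Therefore

$$
t_{\rm rel}(P)\ge\frac1{2\ell\xi}\ge\frac{t_{\rm opt}}\ell .
$$

For Uniform-Cut, take $\ell=1/T$. For Entropy-Cut, $\rho\le2^{-(1-1/\alpha)k}$ gives $h_1\le\rho\log(e/\rho)=O(k\,2^{-(1-1/\alpha)k})$. On traces with $x_1=1$, the first two entropy jumps are $h_1$ and $\log2-h_1$. So we may take $\ell=\bigl(h_1/(\log2-h_1)\bigr)^\beta$, which gives the claim. ∎

### B.6 Proof of Theorem 4.5

By (5) and (8), every cut sampler $P$ satisfies $\mathcal E_P\le\mathcal E_G\le(k+1)\mathcal E_{P_\star}$. It therefore suffices to compare $\mathcal E_G$ with the variance. Deleting forced positions changes none of $\Pi$, $q$, and $G$, so we assume $T=k$.

The upper bound rests on the following idea. An MH move is accepted easily in both directions when its endpoints have similar weights. We route flow through such pairs of traces, distributed according to the geometric mean of $\Pi$ and $q$.

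**Step A (Consequences of Bounded Influence).** For a prefix $v$ and a partial or complete continuation $s$, set

$$
b_v(s)=\sqrt{\Pi(s\mid v)\,q(s\mid v)},\qquad L_v(s)=\log\frac{\Pi(s\mid v)}{q(s\mid v)} .
$$

Then $b_v(as)=b_v(a)\,b_{va}(s)$ and $L_v(as)=L_v(a)+L_{va}(s)$. Extend $b_v$ additively to sets of complete continuations, and let $B_v$ be its total mass. We omit the subscript when $v$ is empty. Thus $L=\log w$ on traces, and $B^2=e^{-D_{1/2}}$.

Put $\zeta=2\alpha\eta$. For prefixes $u,v$ of equal length, complete continuations $s$, and tokens $a$, we claim that

$$
b_u(s)\le e^\zeta b_v(s),\qquad|L_u(s)-L_v(s)|\le2\zeta,\qquad|L_v(a)|\le\zeta . \tag{10}
$$

Changing every $\log p(a\mid\cdot)$ by at most $d$ changes every $\log q(a\mid\cdot)$ by at most $2\alpha d$. So Condition 1 gives $q(s\mid u)\le e^\zeta q(s\mid v)$. It also gives $p(s\mid u)\le e^\eta p(s\mid v)$. Writing $Z_v=\sum_sp(s\mid v)^\alpha$, we get $Z_u\le e^{\alpha\eta}Z_v$, and hence $\Pi(s\mid u)\le e^\zeta\Pi(s\mid v)$. These bounds are symmetric in $u$ and $v$, and they prove the first two parts of (10). The third follows from

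$$
\frac{\Pi(a\mid v)}{q(a\mid v)}=\frac{Z_{va}}{\sum_cq(c\mid v)Z_{vc}} .
$$

**Step B (Lower Bound).** For each first token $a$, (10) gives

$$
B=\sum_cb(c)B_c\ge e^{-3\zeta/2}B_a,\qquad\text{and so}\qquad b(a)B_a\le e^{2\zeta}\,\Pi(a)B .
$$

Let $E$ be the set of traces with some fixed first token. Bounding a minimum by a geometric mean,

$$
\mathcal E_G(\mathbf 1_E)\le\sum_{x\in E,\,y\notin E}q(x)q(y)\sqrt{w(x)w(y)}=b(E)\,b(E^c)\le e^{4\zeta}B^2\,\Pi(E)\Pi(E^c).
$$

Hence every cut sampler has $t_{\rm rel}\ge e^{-4\zeta}B^{-2}=e^{-8\alpha\eta}e^{D_{1/2}}$.

**Step C (Suffixes with Matching Weights).** We have $|L|\le\zeta k$ on traces. So some interval $I$ of length one satisfies

$$
b(\{x:L(x)\in I\})\ge\gamma:=\frac B{2\zeta k+1} .
$$

For a prefix $v$, let $\phi(v)=b_v(\{s:L(vs)\in I\})$. Then $\phi(v)=\sum_ab_v(a)\phi(va)$, and $\sum_ab_v(a)\le1$ by Cauchy–Schwarz. So some child has $\phi(va)\ge\phi(v)$. Following such children from the root gives a trace $g$ with $\phi(g_{\le t})\ge\gamma$ for all $t$. Define

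$$
W_t=\{s\in A_{t+1}\times\dots\times A_k:\ L(g_{\le t}s)\in I\},\qquad0\le t\le k .
$$

The set $W_k$ consists of the empty continuation. By (10), *every* prefix $v$ of length $t$ has

$$
b_v(W_t)\ge e^{-\zeta}\gamma . \tag{11}
$$

Now let $|v|=t<k$, $a\in A_{t+1}$, $s\in W_t$, and $s'\in W_{t+1}$. Then

$$
L(vas')-L(vs)=L_v(a)+L_{va}(s')-L_v(s).
$$

Replacing $(v,a)$ by $(g_{\le t},g_{t+1})$ changes each of the three terms on the right by at most $2\zeta$. After the replacement, the left side is a difference of two points of $I$. Therefore

$$
|L(vas')-L(vs)|\le1+6\zeta . \tag{12}
$$

**Step D (Upper Bound).** Given $f$, define for each prefix $v$ of length $t$

$$
F(v)=\frac1{b_v(W_t)}\sum_{s\in W_t}b_v(s)f(vs).
$$

On complete traces, $F=f$. Telescoping along each trace and applying Cauchy–Schwarz gives

$$
\operatorname{Var}_\Pi f\le\sum_x\Pi(x)\bigl(f(x)-F(\varnothing)\bigr)^2\le k\sum_{v,a}\Pi(va)\bigl(F(va)-F(v)\bigr)^2 . \tag{13}
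$$

For $|v|=t$, Jensen's inequality and (11) give

$$
\bigl(F(va)-F(v)\bigr)^2\le\frac{e^{2\zeta}}{\gamma^2}\sum_{s\in W_t,\ s'\in W_{t+1}}b_{va}(s')\,b_v(s)\bigl(f(vas')-f(vs)\bigr)^2 . \tag{14}
$$

Write $x=vas'$ and $y=vs$. Terms with $x=y$ vanish. For $x\neq y$, the definitions give

$$
\Pi(va)\,b_{va}(s')\,b_v(s)=e^{L_v(a)/2}\,\frac{q(x)q(y)}{q(v)}\sqrt{w(x)w(y)} .
$$

Using $L_v(a)\le\zeta$, $q(v)\ge q(x\wedge y)$, and (12), this is at most $e^{(1+7\zeta)/2}G(x,y)$.

Substitute (14) into (13). Each ordered pair $(x,y)$ arises from at most $k$ prefixes $v$, so

$$
\operatorname{Var}_\Pi f\le\frac{2k^2e^{(1+11\zeta)/2}}{\gamma^2}\,\mathcal E_G(f)\le4e^{10\zeta}k^4B^{-2}\,\mathcal E_G(f).
$$

The last inequality uses $2\zeta k+1\le ke^{2\zeta}$. Since $\mathcal E_G\le2k\,\mathcal E_{P_\star}$, we conclude that $t_{\rm rel}(P_\star)\le8e^{20\alpha\eta}k^5e^{D_{1/2}}$. ∎
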